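\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Primal Dual Splitting Method with Rate $O(\log N/N^3)$\\ for Total Variation Image Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated primal dual methods minimize a smooth, strongly convex data term plus the isotropic total variation (TV) at the rate $O(1/N^2)$. For TV denoising, this rate is optimal among methods that only pass information between neighboring pixels. We give a primal dual splitting method with rate $O(\log N/N^3)$ and the same dependence on the image size and the regularization parameter. Each iteration needs one gradient and nearly linear time. An image with $n$ pixels is therefore denoised to an objective error of $\delta$ per pixel in $\tilde O(n\delta^{-1/3})$ operations instead of $O(n\delta^{-1/2})$. Without strong convexity, the TV term of the rate improves from $O(1/N)$ to $\tilde O(1/N^{3/2})$. The method divides the correction to the current image between two primal subproblems: a weighted Laplacian system for its small values, and an explicit entropic step for its few large ones.
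\end{abstract}

\begin{IEEEkeywords}
Image inverse problem, Total variation, Primal dual splitting, Convergence rate, Laplacian solver.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} image inverse problem asks for an image $x\in\R^n$, given noisy data $d\approx\Phi x$ and a linear imaging operator $\Phi$. The data rarely determine $x$ in a stable way, so one minimizes a misfit plus a regularizer. The standard edge-preserving regularizer is the isotropic total variation, defined in \eqref{eq:tv}. Three models motivate this paper.

\begin{itemize}
\item \emph{ROF model.} The denoising model of Rudin, Osher and Fatemi \cite{ROF} is
\begin{equation}\label{eq:rof}
\min_x\ \tfrac12\|x-d\|^2+\lambda\TV(x).
\end{equation}
It is also the proximal subproblem of many methods for other TV models.
\item \emph{Constrained TV model.} For deblurring and inpainting with intensities in a box $\mathcal B$, one solves \cite{BT}
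\begin{equation}\label{eq:ctv}
\min_{x\in\mathcal B}\ \tfrac12\|\Phi x-d\|^2+\lambda\TV(x).
\end{equation}
\item \emph{Low-rank TV (LRTV) model.} For super-resolution, a nuclear norm is added \cite{LRTV}:
\begin{equation}\label{eq:lrtv}
\min_x\ \tfrac12\|\Phi x-d\|^2+\lambda_1\|x\|_*+\lambda_2\TV(x).
\end{equation}
\end{itemize}

Each has the form
\begin{equation}\label{eq:three}
\min_x\ f(x)+h(x)+g(Kx),
\end{equation}
with $f$ smooth and $K$ a difference operator. The usual solvers are the Chambolle--Pock method \cite{CP} and its three-function relatives Condat--V\~u \cite{Condat,Vu}, PDFP \cite{PDFP}, AFBA \cite{AFBA} and PD3O \cite{PD3O}. Several accelerated versions are known \cite{CP,CLO,DEST,CSR}. In the best bounds for these models, the TV term contributes
\begin{equation}\label{eq:old}
O\Big(\frac{\lambda^2n}{\sigma N^2}\Big)\ \text{ if $f$ is $\sigma$-strongly convex},
\qquad
O\Big(\frac{\lambda\sqrt n\,R}{N}\Big)\ \text{ in general},
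\end{equation}
to the error after $N$ iterations, where $R$ is the initial distance to a solution. Both orders are optimal for general operators $K$ accessed only through matrix-vector products \cite{OX}.

Qu and Han \cite{QH} argued that these methods divide the work unevenly, and that a harder subproblem can pay for itself through faster convergence. Their fair primal dual method moves $K$ and a part of $f$ into the dual subproblem. This relaxes the step size conditions, but the proved rate remains $O(1/N)$, and they leave acceleration for future work. Moreover, their dual subproblem is itself a TV problem with a smooth, strongly convex data term. This raises the question of whether some division of the work improves the \emph{order} in \eqref{eq:old} while every subproblem stays solvable in nearly linear time.

We show that it does. Instead of dividing the data term, we divide the correction to the current image between two primal subproblems. The resulting shared-correction primal dual method (SCPD) replaces \eqref{eq:old} by
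\begin{equation}\label{eq:new}
O\Big(\frac{\lambda^2n\log N}{\sigma N^3}\Big)\ \text{ if $f$ is $\sigma$-strongly convex},
\qquad
\tilde O\Big(\frac{\lambda\sqrt n\,R}{N^{3/2}}\Big)\ \text{ in general}.
\end{equation}
The hidden constants are absolute, and no error bound or nondegeneracy condition is assumed. To our knowledge, this is the first improvement of the rate $\lambda^2n/N^2$ of \cite{BT,CP} for the isotropic ROF model that holds uniformly in the data and the image size, with iterations of nearly linear cost.

Other approaches have different guarantees. Anisotropic TV reduces to network flows \cite{CD}, which can be computed in almost linear time \cite{flow}, but this reduction does not apply to isotropic TV. For the latter, Chin \textit{et al.} \cite{CMMP} use Laplacian solvers to reach relative error $\varepsilon$ in time $\tilde O(n^{4/3}\varepsilon^{-8/3})$. Interior point methods \cite{GY} have a bound of $\tilde O(\sqrt n)$ Newton systems, and these systems are not Laplacian. A fixed Laplacian preconditioner gives grid-independent estimates that decay more slowly in $N$ \cite{JLLO}. Domain decomposition methods \cite{LP,Park} solve TV problems on subdomains within each iteration.

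SCPD draws on several known ideas. A barrier is placed inside a splitting method in \cite{ABIP}, and a point on the central path is used to rescale a primal dual method in \cite{XF}. Weighted Laplacian systems appear in the lagged diffusivity iteration \cite{VO}. Flow algorithms combine such systems with a separate treatment of a few heavy coordinates \cite{CKMST,KLS}. Our entropic step and its coupling to the dual step sizes are an explicit form of Sherman's area-convex regularization \cite{Sherman}; see also \cite{JT}. The smooth term is accelerated as in \cite{CLO}. The new step is to combine these through a clipping property of difference operators, and through a gap function that keeps the weights valid from one stage to the next.

Section \ref{sec:pre} sets up the problem and the gap function. Section \ref{sec:alg} presents the method, its convergence rate and its cost. Section \ref{sec:app} applies the results to the three models, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

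\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the Euclidean norm of one block, and $\|u\|_P^2=\ip{u}{Pu}$. A vector of $m$ weights acts on $y=(y_1,\dots,y_m)$ by scaling each block. Scalar functions act on vectors entrywise. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Arithmetic operations, square roots, $\exp$ and $\log$ have unit cost.

For a two-dimensional image,
\begin{equation}\label{eq:tv}
\TV(x)=\sum_{i=1}^n\big|\big((\nabla_vx)_i,(\nabla_hx)_i\big)\big|,
\end{equation}
where $\nabla_v,\nabla_h$ are forward differences, set to zero where they would leave the image. We study the more general problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ F(x):=f(x)+g(Kx),\qquad g(Kx)=\sum_{i=1}^m|K_ix-b_i|,
\end{equation}
where the $K_i$ are blocks of rows of $K$. Let $k_{ij}$ be the Euclidean norm of the $j$th column of $K_i$.

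\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] The function $f$ is $L$-smooth and $\sigma$-strongly convex, with $\sigma>0$.
\item[(b)] Each row of $K$ is a multiple of $\mathbf e_j^\top-\mathbf e_{j'}^\top$ or of $\mathbf e_j^\top$, where the $\mathbf e_j$ are the coordinate vectors.
\item[(c)] All row and column sums of the matrix $(k_{ij})$ are at most $\beta$, where $\beta>0$, and $m\ge n$.
\end{enumerate}
\end{assumption}

The condition $m\ge n$ can be met by appending zero terms. For $\lambda\TV$ we take $m=n$ and $\beta=(2+\sqrt2)\lambda$. Weighted, three-dimensional, color and nonlocal TV also satisfy (b). We denote the minimizer of \eqref{eq:P} by $x^*$ and put $\err(x)=F(x)-F(x^*)$.

The convergence proof uses (b) only through the following lemma.

\begin{lemma}\label{lem:clip}
Let $a$ be obtained from $z\in\R^n$ by clipping each entry to $[-B,B]$. Then $|K_ia|^2\le\beta B\,|K_iz|$ for every $i$.
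\end{lemma}
\begin{IEEEproof}
Clipping is $1$-Lipschitz and fixes $0$, so (b) gives $|K_ia|\le|K_iz|$. Also $|K_ia|\le\sum_jk_{ij}|a_j|\le\beta B$.
\end{IEEEproof}

Let $Y=\{y:|y_i|\le1\text{ for all }i\}$. For $u\in\operatorname{int}Y$ and $y\in Y$, define
\[
U(u)_i=\frac{u_i}{1-|u_i|},\qquad Q(u,y)=\frac12\sum_{i=1}^m\frac{|u_i-y_i|^2}{1-|u_i|}.
\]
The map $U$ is the gradient of the barrier $-\sum_i\big(|u_i|+\log(1-|u_i|)\big)$.

\begin{lemma}\label{lem:bar}
The function $Q(\cdot,y)$ is convex, and $Q(u,y)\le\ip{U(u)}{u-y}+m$.
\end{lemma}
\begin{IEEEproof}
The function $(w,s)\mapsto|w|^2/s$ is convex and nonincreasing in $s>0$, and $1-|u_i|$ is concave. This gives convexity. Since $|y_i|\le1$,
\[
\ip{u_i}{u_i-y_i}=\tfrac12|u_i-y_i|^2+\tfrac12\big(|u_i|^2-|y_i|^2\big)\ge\tfrac12|u_i-y_i|^2-(1-|u_i|).
\]
Divide by $1-|u_i|$ and sum over $i$.
\end{IEEEproof}

For $\gamma,\nu>0$, let $\omega$ be a continuous function on $[0,\infty)$ with
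\[
\omega'(t)=\gamma\log\big(e^{\nu t/\gamma}-1\big)\quad(t>0),\qquad\text{so that}\qquad
(\omega')^{-1}(w)=\frac\gamma\nu\log\big(1+e^{w/\gamma}\big).
\]
Its Bregman distance is $D(\xi,\zeta)=\sum_l[\omega(\xi_l)-\omega(\zeta_l)-\omega'(\zeta_l)(\xi_l-\zeta_l)]$.

\begin{lemma}\label{lem:ent}
For vectors $\xi\ge0$ and $\zeta>0$,
\begin{align}
D(\xi,\zeta)&\ge\max\Big\{\gamma\|\sqrt\xi-\sqrt\zeta\|^2,\ \frac\nu2\|\xi-\zeta\|^2\Big\},\label{eq:Dlow}\\
D(\xi,\zeta)&\le\gamma\sum_l\Big(\xi_l\log\frac{\xi_l}{\zeta_l}-\xi_l+\zeta_l\Big)+\frac\nu2\|\xi-\zeta\|^2.\label{eq:Dup}
\end{align}
Moreover, for scalars $s,s'\ge0$ and $0\le t\le2$,
\begin{equation}\label{eq:hel}
t\,|s'-s|\le\tfrac14st^2+6(\sqrt{s'}-\sqrt s)^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\omega''(t)=\nu/(1-e^{-\nu t/\gamma})$. Since $u/(1+u)\le1-e^{-u}\le\min\{1,u\}$ for $u>0$,
\[
\max\{\nu,\gamma/t\}\le\omega''(t)\le\nu+\gamma/t.
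\]
Integrating twice gives \eqref{eq:Dup}. It also gives \eqref{eq:Dlow}, because $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. For \eqref{eq:hel}, put $q=|\sqrt{s'}-\sqrt s|$. Then $t|s'-s|\le2t\sqrt s\,q+tq^2\le\frac14st^2+4q^2+2q^2$.
\end{IEEEproof}

We now turn to the saddle point form of \eqref{eq:P}. With $\mathcal L(x,y)=f(x)+\ip{Kx-b}{y}$, we have $F(x)=\max_{y\in Y}\mathcal L(x,y)$. For $\mu\ge0$ and $\hat y\in\operatorname{int}Y$, define
\begin{align}
\mathcal G_\mu(\hat x,\hat y;x,y)&=\mathcal L(\hat x,y)-\mathcal L(x,\hat y)+\mu Q(\hat y,y),\notag\\
\operatorname{Gap}_\mu(\hat x,\hat y)&=\sup_{x\in\R^n,\ y\in Y}\big\{\mathcal G_\mu(\hat x,\hat y;x,y)-\err(x)\big\}.\label{eq:gap}
\end{align}
A small gap controls the correction $x-\hat x$ in two different norms.

\begin{lemma}\label{lem:loc}
If $\operatorname{Gap}_\mu(\hat x,\hat y)\le E$, then $\err(\hat x)\le E$, and for every $x$,
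\[
\|x-\hat x\|^2\le\frac4\sigma\big(E+\err(x)\big),\qquad
\sum_i(1-|\hat y_i|)\,|K_i(x-\hat x)|\le2\big(E+\err(x)\big).
\]
\end{lemma}
\begin{IEEEproof}
Dropping $Q\ge0$ and maximizing over $y$ gives $F(\hat x)-\mathcal L(x,\hat y)\le E+\err(x)$. At $x=x^*$ this yields $\err(\hat x)\le E$, since $\mathcal L(x^*,\hat y)\le F(x^*)$. The first estimate then follows from $\frac\sigma2\|\cdot-x^*\|^2\le\err(\cdot)$. Next,
\[
\sum_i(1-|\hat y_i|)\,|K_ix-b_i|\le F(x)-\mathcal L(x,\hat y)\le E+2\err(x)-\err(\hat x).
\]
Add this to the same inequality at $x=\hat x$ and apply the triangle inequality.
\end{IEEEproof}

\section{Algorithm and Convergence Properties}\label{sec:alg}

We first state the method and establish its rate. We then bound the cost of its linear subproblem, and finally remove the assumption of strong convexity.

\subsection{A Shared-Correction Primal Dual splitting method}

The method runs in stages, each of which halves a bound $E$ on the gap. A stage starts from a pair $(\hat x,\hat y)$ and writes the unknown as
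\[
x=\hat x+a+J\xi,\qquad a\in\R^n,\quad\xi\in\R^{2n}_+,\quad J=[\,I,\ -I\,].
\]
Let $A=[(k_{ij}),(k_{ij})]\in\R^{m\times2n}$. Its entry $A_{il}$ is the norm of the $l$th column of $K_iJ$, and its column sums are at most $\beta$. For iterates $\xi^k$ and $y^k$ we abbreviate
\[
H^k=A\xi^k\in\R^m,\qquad\pi^k_l=\frac12\sum_{i}A_{il}|y_i^k|^2\quad(l=1,\dots,2n).
\]
The method is given in Algorithm \ref{alg}.

\begin{algorithm}
\caption{Shared-Correction Primal Dual splitting method (SCPD)}\label{alg}
\begin{algorithmic}
\STATE Choose $x_0\in\R^n$ and a positive $E_0\ge2g(Kx_0)+\|\nabla f(x_0)\|^2/\sigma$. Set $(\hat x,\hat y,E)=(x_0,0,E_0)$.
\STATE \textbf{repeat} (one stage)
\STATE \quad Put $\Theta=\beta^2m/(\sigma E)$. Let $T\ge3$ be the least integer with $T^2\ge L/\sigma$ and $T^3\ge\Theta\log T$. Set
\[
M=2000\,T,\quad\mu=\frac E{4m},\quad\nu=\frac{5L}T,\quad\gamma=60\beta,\quad\rho=\frac\beta{\sigma T^2},\quad W_i=\frac{T\mu}{2(1-|\hat y_i|)}.
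\]
\STATE \quad Put $\Lambda=\nu I+K^\top W^{-1}K$ and fix a symmetric $P$ with $\Lambda\preceq P\preceq3\Lambda$.
\STATE \quad Set $a^0=0$, $\xi^0=\rho\mathbf 1$, $x^0=\bar x^0=\hat x$ and $y^{-1}=y^0=\bar y^0=\hat y$.
\STATE \quad \textbf{for} $k=0,\dots,M-1$, with $\theta_k=1/(T+k+1)$:
\begin{subequations}
\begin{align}
&\tilde x^k=(1-\theta_k)\bar x^k+\theta_kx^k,\qquad v^k=\nabla f(\tilde x^k)+K^\top y^k,\\
&a^{k+1}=a^k-P^{-1}v^k,\label{eq:a}\\
&\xi^{k+1}=(\omega')^{-1}\big(\omega'(\xi^k)-J^\top v^k-\pi^k+\pi^{k-1}\big),\label{eq:xi}\\
&x^{k+1}=\hat x+a^{k+1}+J\xi^{k+1},\\
&\mu U(y^{k+1})+(W+H^{k+1})y^{k+1}=(W+H^k)y^k+K(2x^{k+1}-x^k)-b,\label{eq:y}\\
&(\bar x^{k+1},\bar y^{k+1})=(1-\theta_k)(\bar x^k,\bar y^k)+\theta_k(x^{k+1},y^{k+1}).
\end{align}
\end{subequations}
\STATE \quad \textbf{end for}
\STATE \quad Set $(\hat x,\hat y,E)\leftarrow(\bar x^M,\bar y^M,E/2)$.
\STATE \textbf{until} $E\le\varepsilon$. Return $\hat x$.
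\end{algorithmic}
\end{algorithm}

\begin{remark}
The dual subproblem \eqref{eq:y} has a closed form. Let $w_i$ be the $i$th block of its right side, $\tau_i=W_i+H_i^{k+1}$, and $q_i=\tau_i+\mu+|w_i|$. Its unique solution in $\operatorname{int}Y$ is
\[
y_i^{k+1}=\frac{2w_i}{q_i+\sqrt{q_i^2-4\tau_i|w_i|}}.
\]
Indeed, $|y_i^{k+1}|$ is the root in $[0,1)$ of $\tau_it^2-q_it+|w_i|$. Thus \eqref{eq:a} is the only step that is not explicit.
\end{remark}

The analysis rests on the following inequality for one stage. It holds for every way of dividing $x-\hat x$ between the two primal subproblems, so the algorithm does not need to know the best division.

\begin{theorem}\label{thm:key}
Consider one stage of Algorithm \ref{alg}, started from $(\hat x,\hat y)$. For all $y\in Y$, $a\in\R^n$ and $\xi\in\R^{2n}_+$, with $x=\hat x+a+J\xi$,
\begin{equation}\label{eq:key}
(T+M)\,\mathcal G_\mu(\bar x^M,\bar y^M;x,y)\le T\,\mathcal G_{2\mu}(\hat x,\hat y;x,y)+M\mu m+\Gamma(a,\xi),
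\end{equation}
where
\[
\Gamma(a,\xi)=\|a\|_P^2+D(\xi,\xi^0)+9\beta\|\xi\|_1+2\beta\|\xi^0\|_1.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:key}.
\end{IEEEproof}

Taking $a$ to be a clipped copy of $x-\hat x$ leads to a contraction.

\begin{theorem}\label{thm:half}
Under Assumption \ref{ass}, if a stage starts with $\operatorname{Gap}_{2\mu}(\hat x,\hat y)\le E$, then it ends with $\operatorname{Gap}_\mu(\bar x^M,\bar y^M)\le E/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:half}.
\end{IEEEproof}

\begin{remark}
The exponent $3$ comes from balancing the two parts of $\Gamma$. Let $B$ be the clipping level and ignore constants and logarithms. Relative to $E+\err(x)$, the Laplacian part costs $\beta mB/(TE)$ and the entropic part costs $\beta/(\sigma B)$. Both are at most $T$ for a common $B$ exactly when $T^3\ge\Theta$. Without clipping, the bound $\|K(x-\hat x)\|\le\beta\|x-\hat x\|$ gives a Laplacian cost of $\Theta/T$. That requires $T^2\ge\Theta$, which is the classical rate.
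\end{remark}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] (Convergence.) After $p$ stages, $\frac\sigma2\|\hat x-x^*\|^2\le\err(\hat x)\le2^{-p}E_0$.
\item[(ii)] (Complexity.) For $0<\varepsilon<E_0$, Algorithm \ref{alg} returns $\hat x$ with $\err(\hat x)\le\varepsilon$ within
\begin{equation}\label{eq:count}
C\sqrt{\frac L\sigma}\,\log\frac{2E_0}\varepsilon
+C\left[\frac{\beta^2m}{\sigma\varepsilon}\log\Big(2+\frac{\beta^2m}{\sigma\varepsilon}\Big)\right]^{1/3}
\end{equation}
iterations, counted over all stages.
\item[(iii)] (Convergence rate.) After $N\ge2$ iterations in total, the current $\hat x$ satisfies
\[
F(\hat x)-F(x^*)\le2E_0\,e^{-cN\sqrt{\sigma/L}}+C\,\frac{\beta^2m\log N}{\sigma N^3}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\subsection{Inexact solution of the linear subproblem}

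The choice $P=\Lambda$ solves the linear subproblem exactly, with one sparse factorization per stage. Since Algorithm \ref{alg} only requires $\Lambda\preceq P\preceq3\Lambda$, an approximate factorization is enough, and no inner iteration is needed. We use the following result of Kyng and Sachdeva.

\begin{lemma}[\cite{KS}]\label{lem:KS}
Let $\mathbf L$ be the Laplacian of a connected graph with positive weights, $n'$ vertices and $m'$ edges. In expected time $O(m'\log^3n')$, a randomized algorithm computes a Cholesky factorization, with $O(m'\log^3n')$ nonzero entries, of a matrix $\mathbf Z$ that satisfies $\frac12\mathbf L\preceq\mathbf Z\preceq\frac32\mathbf L$ with probability $1-1/\mathrm{poly}(n')$.
\end{lemma}

\begin{theorem}\label{thm:cost}
Let Assumption \ref{ass} hold, let $n\ge2$, and let $\bar n$ be $m$ plus the number of rows of $K$. Algorithm \ref{alg} can be implemented with one gradient of $f$ and an expected $O(\bar n\log^3n)$ further operations per iteration, including the construction of $P$. The probability that $\Lambda\preceq P\preceq3\Lambda$ fails in one of the first $p$ stages is at most $p/\mathrm{poly}(n)$.
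\end{theorem}
\begin{IEEEproof}
By Assumption \ref{ass}(b), $\Lambda$ is a weighted graph Laplacian plus a positive diagonal matrix. Join every vertex to one new vertex, using its entry in this diagonal as the weight. The new graph is connected and has $O(\bar n)$ edges, and $\Lambda$ is a principal submatrix of its Laplacian. Let $P$ be the corresponding submatrix of $2\mathbf Z$ from Lemma \ref{lem:KS}. On the event in that lemma, $\Lambda\preceq P\preceq3\Lambda$, and the kernel of $\mathbf Z$ consists of the constant vectors.

To solve $Pu=v$, solve $2\mathbf Z\tilde u=(v,-\mathbf 1^\top v)$ by substitution, and subtract the last entry of $\tilde u$ from the others. This takes $O(\bar n\log^3n)$ operations. The remaining steps take $O(\bar n)$. A union bound over the stages gives the failure probability.
\end{IEEEproof}

\subsection{Three functions without strong convexity}

Regularization and smoothing carry the result over to problem \eqref{eq:three}.

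\begin{theorem}\label{thm:convex}
In \eqref{eq:three}, let $f$ be convex and $L$-smooth, let $h$ be convex and $G$-Lipschitz, and let $g\circ K$ be as in \eqref{eq:P} with Assumption \ref{ass}(b),(c). Suppose that a minimizer lies within distance $R$ of $x_0$. Then a point with objective error at most $2\varepsilon$ can be found in
\[
\tilde O\left(1+R\sqrt{\frac L\varepsilon}+\frac{GR}\varepsilon+\Big(\frac{\beta\sqrt m\,R}\varepsilon\Big)^{2/3}\right)
\]
iterations. Each has the cost stated in Theorem \ref{thm:cost}, plus one proximal step for $h$.
\end{theorem}
\begin{IEEEproof}
Let $h_t$ be the Moreau envelope of $h$ with parameter $t=\varepsilon/G^2$; if $G=0$, use $h$ itself. Then $h_t\le h\le h_t+\varepsilon/2$, the function $h_t$ is $(G^2/\varepsilon)$-smooth, and its gradient costs one proximal step. Apply Theorem \ref{thm:main}(ii) with $\sigma=\varepsilon/R^2$ and the smooth term $f+h_t+\frac\sigma2\|\cdot-x_0\|^2$. The condition number of this term is at most $1+LR^2/\varepsilon+G^2R^2/\varepsilon^2$. The smoothing and the regularization each add at most $\varepsilon/2$ to the error.
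\end{IEEEproof}

\section{Application to Image Models}\label{sec:app}

Throughout this section, $\beta_0=(2+\sqrt2)\lambda$.

\subsection{ROF Problem}

For \eqref{eq:rof} we have $L=\sigma=1$, $m=n$ and $\beta=\beta_0$. If $\TV(d)=0$, then $d$ is the solution. Otherwise take $x_0=d$ and $E_0=2\lambda\TV(d)$ in Theorems \ref{thm:main} and \ref{thm:cost}.

\begin{corollary}\label{cor:rof}
For every image $d$ and every $\lambda>0$, after $N\ge2$ iterations SCPD satisfies
\[
F(\hat x)-F(x^*)\le C\,\frac{\lambda^2n\log N}{N^3}+4\lambda\TV(d)\,e^{-cN}.
\]
Except for the failure probability in Theorem \ref{thm:cost}, it reaches the error $\delta n$ in an expected $\tilde O\big(n+n(\lambda^2/\delta)^{1/3}\big)$ operations.
\end{corollary}

The usual finite propagation argument shows that the classical methods cannot match this. Call a deterministic denoising method \emph{$r$-local} if its output at each pixel depends only on the data within $r$ rows and columns of that pixel. Consider $N$ iterations of the methods in \cite{BT,CP,Condat,Vu,PDFP,AFBA,PD3O}, started from $d$ or a constant image, with zero initial dual variable and step sizes independent of $d$. These are $O(N)$-local. So are their fair versions \cite{QH} with a bounded number of such inner iterations.

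\begin{proposition}\label{prop:low}
Let $r\ge1$ be an integer, and let the number of columns be a multiple of $8r$. Every $r$-local method has error at least $\lambda^2n/(512r^2)$ on \eqref{eq:rof} for some $d$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:low}.
\end{IEEEproof}

\subsection{Constrained TV Problem}

In \eqref{eq:ctv}, let $\mathcal B=\prod_j[l_j,u_j]$, let $f$ be the data term, and put $F=f+\lambda\TV$. Choose $\varrho\ge\beta_0+\max_{x\in\mathcal B}\|\nabla f(x)\|_\infty$. If $\Pi$ is the projection onto $\mathcal B$, then convexity of $f$ and the column sum bound give
\[
F(\Pi x)\le F(x)+\varrho\|x-\Pi x\|_1
=F(x)+\frac\varrho2\sum_j\big(|x_j-l_j|+|x_j-u_j|-(u_j-l_j)\big).
\]
The right side agrees with $F$ on $\mathcal B$. Hence projecting an $\varepsilon$-minimizer of it gives an $\varepsilon$-minimizer of \eqref{eq:ctv}. Up to a constant, it has the form \eqref{eq:P} with $m=3n$ and $\beta=\beta_0+\varrho$.

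If $\Phi$ is injective, Theorem \ref{thm:main} gives the rate $O(\log N/N^3)$. For general $\Phi$, including inpainting masks, Theorem \ref{thm:convex} with $h=0$ gives $\tilde O(1/N^{3/2})$.

\subsection{LRTV Problem}

For a two-dimensional image, $h=\lambda_1\|\cdot\|_*$ is Lipschitz with $G\le\lambda_1n^{1/4}$. Suppose that $\|\Phi\|=O(1)$ and $R^2=O(n)$. For $\delta\le1$, Theorem \ref{thm:convex} solves \eqref{eq:lrtv} to the error $\delta n$ in
\[
\tilde O\Big(\delta^{-1/2}+\lambda_1n^{-1/4}\delta^{-1}+(\lambda_2/\delta)^{2/3}\Big)
\]
iterations, each with one singular value decomposition. The middle term decreases as the image grows. The corresponding count from \cite{CLO} is $O(\delta^{-1/2}+\lambda_2/\delta)$.

\section{Conclusion}\label{sec:con}

For isotropic TV models, a different division of the work among subproblems improves the order of convergence while each iteration remains nearly linear in cost. Up to logarithms, the TV term decays like $N^{-3}$ with a strongly convex data term and like $N^{-3/2}$ without one.

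These are worst-case complexity results. The absolute constants are large and have not been optimized, and the method has not been tested numerically. We do not know whether the exponent $3$ is the best possible for iterations of nearly linear cost.

\appendices

\section{Proof of Theorem \ref{thm:key}}\label{app:key}

For any sequence, write $\Delta u^k=u^{k+1}-u^k$. Sums over $k$ run from $0$ to $M-1$. Note that $J\xi^0=0$, so $x^k=\hat x+a^k+J\xi^k$ also holds for $k=0$.

\textbf{Step 1: Averaging.} We have $\bar x^{k+1}-\tilde x^k=\theta_k\Delta x^k$. Smoothness of $f$, followed by convexity at $\bar x^k$ and at $x$, gives
\[
(T+k+1)f(\bar x^{k+1})\le(T+k)f(\bar x^k)+f(x)+\ip{\nabla f(\tilde x^k)}{x^{k+1}-x}+\frac L{2T}\|\Delta x^k\|^2.
\]
Also $(T+M)(\bar x^M,\bar y^M)=T(\hat x,\hat y)+\sum_k(x^{k+1},y^{k+1})$. Summing over $k$ and using both parts of Lemma \ref{lem:bar}, we obtain
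\begin{equation}\label{eq:avg}
(T+M)\,\mathcal G_\mu(\bar x^M,\bar y^M;x,y)\le T\,\mathcal G_\mu(\hat x,\hat y;x,y)+M\mu m+\sum_kS_k+\frac L{2T}\sum_k\|\Delta x^k\|^2,
\end{equation}
where
\[
S_k=\ip{\nabla f(\tilde x^k)+K^\top y^{k+1}}{x^{k+1}-x}+\ip{\mu U(y^{k+1})-Kx^{k+1}+b}{y^{k+1}-y}.
\]

\textbf{Step 2: Separating the two parts.} By \eqref{eq:y} and the definition of $v^k$,
\begin{align*}
S_k={}&\ip{v^k}{x^{k+1}-x}-\ip{W\Delta y^k+H^{k+1}y^{k+1}-H^ky^k}{y^{k+1}-y}\\
&+\ip{K(x^{k+1}-x)}{\Delta y^k}+\ip{K\Delta x^k}{y^{k+1}-y}.
\end{align*}
The second line equals $\chi_{k+1}-\chi_k+\ip{K\Delta x^k}{\Delta y^k}$, where $\chi_k=\ip{K(x^k-x)}{y^k-y}$. Split $\chi_k$ into
\[
\chi_k^a=\ip{K(a^k-a)}{y^k-y},\qquad\chi_k^\xi=\ip{KJ(\xi^k-\xi)}{y^k-y}.
\]
Then $S_k=S_k^a+S_k^\xi$, with
\begin{align*}
S_k^a&=\ip{v^k}{a^{k+1}-a}-\ip{W\Delta y^k}{y^{k+1}-y}+\chi^a_{k+1}-\chi^a_k+\ip{K\Delta a^k}{\Delta y^k},\\
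S_k^\xi&=\ip{J^\top v^k}{\xi^{k+1}-\xi}-\ip{H^{k+1}y^{k+1}-H^ky^k}{y^{k+1}-y}+\chi^\xi_{k+1}-\chi^\xi_k+\ip{KJ\Delta\xi^k}{\Delta y^k}.
\end{align*}

\textbf{Step 3: The Laplacian part.} Since $v^k=-P\Delta a^k$ and $a^0=0$, the three-point identity gives
\begin{align*}
\sum_kS_k^a={}&\Big[\tfrac12\|a\|_P^2+\tfrac12\|\hat y-y\|_W^2-\chi_0^a\Big]
-\Big[\tfrac12\|a^M-a\|_P^2+\tfrac12\|y^M-y\|_W^2-\chi_M^a\Big]\\
&-\sum_k\Big[\tfrac12\|\Delta a^k\|_P^2+\tfrac12\|\Delta y^k\|_W^2-\ip{K\Delta a^k}{\Delta y^k}\Big].
\end{align*}
From $P\succeq\Lambda$ we get $|\ip{Ku}{w}|\le\frac12\|u\|_P^2-\frac\nu2\|u\|^2+\frac12\|w\|_W^2$ for all $u,w$. Apply this in each bracket. Since $\|\hat y-y\|_W^2=T\mu Q(\hat y,y)$, we find
\begin{equation}\label{eq:Sa}
\sum_kS_k^a\le\|a\|_P^2+T\mu Q(\hat y,y)-\frac\nu2\sum_k\|\Delta a^k\|^2.
\end{equation}

\textbf{Step 4: The entropic part.} By \eqref{eq:xi} and the three-point identity for $D$,
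\[
\ip{J^\top v^k}{\xi^{k+1}-\xi}=D(\xi,\xi^k)-D(\xi,\xi^{k+1})-D(\xi^{k+1},\xi^k)-\ip{\Delta\pi^{k-1}}{\xi^{k+1}-\xi},
\]
where $\Delta\pi^{-1}=0$. Next, $\ip{y_i^k}{y_i^{k+1}}=\frac12(|y_i^k|^2+|y_i^{k+1}|^2-|\Delta y_i^k|^2)$, and the definitions of $H^k$ and $\pi^k$ give $\frac12\sum_iH_i^k(|y_i^{k+1}|^2-|y_i^k|^2)=\ip{\Delta\pi^k}{\xi^k}$. Hence
\begin{align*}
-\ip{H^{k+1}y^{k+1}-H^ky^k}{y^{k+1}-y}={}&\ip{H^{k+1}y^{k+1}}{y-y^{k+1}}-\ip{H^ky^k}{y-y^k}\\
&-\tfrac12\|\Delta y^k\|_{H^k}^2+\ip{\Delta\pi^k}{\xi^k}.
\end{align*}
Set $\xi^{M+1}:=\xi^M$. Summing over $k$ and shifting the index in the terms with $\Delta\pi^{k-1}$, we obtain
\begin{equation}\label{eq:Sxi0}
\sum_kS_k^\xi=D(\xi,\xi^0)-D(\xi,\xi^M)-\sum_kD(\xi^{k+1},\xi^k)+\sum_kI_k+\mathcal R,
\end{equation}
where
\begin{align*}
I_k={}&\ip{KJ\Delta\xi^k}{\Delta y^k}+\ip{\Delta\pi^k}{\xi^k-\xi^{k+2}}-\tfrac12\|\Delta y^k\|^2_{H^k},\\
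\mathcal R={}&\ip{\Delta\pi^{M-1}}{\xi^M}+\ip{\pi^{M-1}-\pi^0}{\xi}+\ip{H^My^M}{y-y^M}-\ip{H^0y^0}{y-y^0}\\
&+\ip{KJ\xi^M}{y^M-y}-\ip{KJ\xi}{y^M-y^0}.
\end{align*}

We first bound $I_k$. Put $t_i=|\Delta y_i^k|\le2$ and $\eta_k=\|\sqrt{\xi^{k+1}}-\sqrt{\xi^k}\|^2$, so that $\eta_M=0$. Since $|\Delta\pi^k_l|\le\sum_iA_{il}t_i$,
\[
I_k\le\sum_{i,l}A_{il}\Big(t_i|\xi_l^{k+1}-\xi_l^k|+t_i|\xi_l^{k+2}-\xi_l^k|-\tfrac12\xi_l^kt_i^2\Big).
\]
Apply \eqref{eq:hel} to the first two terms, with $s=\xi_l^k$. The terms $\xi_l^kt_i^2$ cancel, and
\[
I_k\le6\beta\Big(\eta_k+\|\sqrt{\xi^{k+2}}-\sqrt{\xi^k}\|^2\Big)\le6\beta(3\eta_k+2\eta_{k+1}).
\]
With $\gamma=60\beta$ and \eqref{eq:Dlow}, this gives $\sum_kI_k\le30\beta\sum_k\eta_k\le\frac12\sum_kD(\xi^{k+1},\xi^k)$.

To bound $\mathcal R$, we use $0\le\pi_l^k\le\beta/2$, $\sum_iH_i^k\le\beta\|\xi^k\|_1$ and $\sum_i|K_iJ\zeta|\le\beta\|\zeta\|_1$. We also use $-2\le\ip{y_i^k}{y_i-y_i^k}\le\frac14$. Together they give
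\[
\mathcal R\le3\beta\|\xi^M\|_1+3\beta\|\xi\|_1+2\beta\|\xi^0\|_1.
\]
Since $\|\xi^M\|_1\le2\|\xi\|_1+2\|\sqrt\xi-\sqrt{\xi^M}\|^2$, inequality \eqref{eq:Dlow} yields $\mathcal R\le D(\xi,\xi^M)+9\beta\|\xi\|_1+2\beta\|\xi^0\|_1$.

Insert both bounds in \eqref{eq:Sxi0}, and apply \eqref{eq:Dlow} to the remaining half of $\sum_kD(\xi^{k+1},\xi^k)$:
\begin{equation}\label{eq:Sxi}
\sum_kS_k^\xi\le D(\xi,\xi^0)+9\beta\|\xi\|_1+2\beta\|\xi^0\|_1-\frac\nu4\sum_k\|\Delta\xi^k\|^2.
\end{equation}

\textbf{Step 5: Conclusion.} By the Cauchy--Schwarz inequality, $\|\Delta x^k\|^2\le5\big(\|\Delta a^k\|^2+\frac12\|\Delta\xi^k\|^2\big)$. As $\nu=5L/T$, the negative sums in \eqref{eq:Sa} and \eqref{eq:Sxi} absorb the last sum in \eqref{eq:avg}. Finally, $\mathcal G_\mu(\hat x,\hat y;x,y)+\mu Q(\hat y,y)=\mathcal G_{2\mu}(\hat x,\hat y;x,y)$. This proves \eqref{eq:key}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

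Fix $x\in\R^n$ and $y\in Y$, and put
\[
z=x-\hat x,\qquad Z=E+\err(x),\qquad B=\rho\,T\log T=\frac{\beta\log T}{\sigma T}.
\]
Let $a$ be $z$ clipped to $[-B,B]$, and let $\xi=\big((z-B)_+,(-z-B)_+\big)$. Then $x=\hat x+a+J\xi$, and $\|a\|,\|\xi\|\le\|z\|$. Lemma \ref{lem:loc} and $T^2\ge L/\sigma$ give
\begin{equation}\label{eq:z}
\sigma\|z\|^2\le4Z,\qquad\nu\|z\|^2\le\frac{20L}{\sigma T}Z\le20\,TZ.
\end{equation}

\textbf{Small values.} By Lemmas \ref{lem:clip} and \ref{lem:loc}, and since $T^3\ge\Theta\log T$,
\[
\sum_i\frac{|K_ia|^2}{W_i}\le\frac{2\beta B}{T\mu}\sum_i(1-|\hat y_i|)\,|K_iz|\le\frac{4\beta B}{T\mu}Z=\frac{16\,\Theta\log T}{T^2}Z\le16\,TZ.
\]
With $P\preceq3\Lambda$ and \eqref{eq:z}, this gives $\|a\|_P^2\le108\,TZ$.

\textbf{Large values.} Use \eqref{eq:Dup}, together with $9\beta\le\gamma$ and $(\xi_l-\rho)^2\le\xi_l^2+\rho^2$:
\begin{equation}\label{eq:large}
\Gamma(a,\xi)-\|a\|_P^2\le\gamma\sum_l\xi_l\log\frac{\xi_l}\rho+\frac\nu2\|\xi\|^2+(124\beta+\nu\rho)\,n\rho.
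\end{equation}
Each index $j$ produces at most one nonzero entry of $\xi$, namely $s=|z_j|-B$. It satisfies $s\le z_j^2/(4B)$ and $s\log(s/B)\le s^2/(eB)\le z_j^2/(2B)$. Since $e\log T\le T$,
\[
s\log\frac s\rho=s\log\frac sB+s\log(T\log T)\le\frac{z_j^2}{2B}\log(eT\log T)\le\frac{z_j^2\log T}B=\frac{\sigma Tz_j^2}\beta.
\]
By \eqref{eq:z}, the first term on the right of \eqref{eq:large} is therefore at most $60\sigma T\|z\|^2\le240\,TZ$, and the second is at most $10\,TZ$. For the third, we have $\nu\rho\le5\beta/T\le2\beta$, $n\le m$ and $\Theta\le T^3$. So it is at most
\[
\frac{126\beta^2m}{\sigma T^2}=\frac{126\,\Theta E}{T^2}\le126\,TZ.
\]

\textbf{Contraction.} Adding these estimates gives $\Gamma(a,\xi)\le484\,TZ$. By hypothesis, $\mathcal G_{2\mu}(\hat x,\hat y;x,y)\le Z$. Theorem \ref{thm:key} now yields
\[
\mathcal G_\mu(\bar x^M,\bar y^M;x,y)\le\frac{485}{2001}Z+\mu m\le\frac{E+\err(x)}4+\frac E4\le\frac E2+\err(x).
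\]
Since $x$ and $y$ were arbitrary, the claim follows from \eqref{eq:gap}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

At the start, $\hat y=0$. We have $Q(0,y)\le m/2$ and $\mathcal L(x,0)=f(x)\ge f(x_0)-\|\nabla f(x_0)\|^2/(2\sigma)$. With $\mu=E_0/(4m)$, it follows that
\[
\operatorname{Gap}_{2\mu}(x_0,0)\le g(Kx_0)+\frac{\|\nabla f(x_0)\|^2}{2\sigma}+\mu m\le E_0.
\]
Both $E$ and $\mu$ are halved after each stage, so the conclusion of Theorem \ref{thm:half} for one stage is its hypothesis for the next. Induction and Lemma \ref{lem:loc} prove (i).

Number the stages from $0$, and let $\Theta_p=2^p\beta^2m/(\sigma E_0)$. The definition of $T$ shows that stage $p$ has $T\le C\sqrt{L/\sigma}+C[\Theta_p\log(2+\Theta_p)]^{1/3}$. Summing a geometric series, stages $0,\dots,p$ together take at most
\begin{equation}\label{eq:sum}
C(p+1)\sqrt{L/\sigma}+C\big[\Theta_p\log(2+\Theta_p)\big]^{1/3}
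\end{equation}
iterations. The last stage that is executed has $2^{-p}E_0>\varepsilon$, which proves (ii).

For (iii), suppose that exactly $p$ stages are complete after $N$ iterations. Then $\err(\hat x)\le2^{-p}E_0$, and $N$ is smaller than \eqref{eq:sum}. So one of the two terms in \eqref{eq:sum} exceeds $N/2$. If it is the first, then $2^{-p}\le2e^{-cN\sqrt{\sigma/L}}$. If it is the second, then $\Theta_p\ge cN^3/\log N$, and hence
\[
2^{-p}E_0=\frac{\beta^2m}{\sigma\Theta_p}\le C\,\frac{\beta^2m\log N}{\sigma N^3}.
\]
This proves (iii).\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:low}}\label{app:low}

Put $w=4r$. We compare two inputs. The first is $d=0$, whose solution is $0$. The second consists of vertical stripes of width $w$, with values alternating between $0$ and $2\lambda$.

For the second input, define a dual field $y\in Y$ with zero vertical component. Its horizontal component is $1$ at upward jumps, $-1$ at downward jumps, $0$ at the left and right borders, and linear in between. Let $x=d-K^\top y$. On a stripe with $k\in\{1,2\}$ neighboring stripes, $x$ equals $k\lambda/w$ if the stripe is low, and $2\lambda-k\lambda/w$ if it is high. All jumps keep their signs, so $y\in\partial g(Kx)$ and $x$ is the solution.

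At least $n/4$ pixels lie in low stripes and are more than $r$ columns away from every high stripe. At these pixels, an $r$-local method returns the same value for both inputs, while the two solutions differ by at least $\lambda/w$. The two squared distances to the solutions therefore add up to at least $n\lambda^2/(8w^2)$. Since $\err(\cdot)\ge\frac12\|\cdot-x^*\|^2$, one of the two errors is at least $n\lambda^2/(32w^2)=\lambda^2n/(512r^2)$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ROF} L.~I. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol.~60, 1992.
\bibitem{BT} A. Beck and M. Teboulle, ``Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems,'' \emph{IEEE Trans. Image Process.}, vol.~18, 2009.
\bibitem{LRTV} F. Shi, J. Cheng, L. Wang, P.-T. Yap, and D. Shen, ``LRTV: MR image super-resolution with low-rank and total variation regularizations,'' \emph{IEEE Trans. Med. Imaging}, vol.~34, 2015.
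\bibitem{CP} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
\bibitem{Condat} L. Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, vol.~158, 2013.
\bibitem{Vu} B.~C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Adv. Comput. Math.}, vol.~38, 2013.
\bibitem{PDFP} P. Chen, J. Huang, and X. Zhang, ``A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions,'' \emph{Fixed Point Theory Appl.}, 2016.
\bibitem{AFBA} P. Latafat and P. Patrinos, ``Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators,'' \emph{Comput. Optim. Appl.}, vol.~68, 2017.
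\bibitem{PD3O} M. Yan, ``A new primal-dual algorithm for minimizing the sum of three functions with a linear operator,'' \emph{J. Sci. Comput.}, vol.~76, 2018.
\bibitem{CLO} Y. Chen, G. Lan, and Y. Ouyang, ``Optimal primal-dual methods for a class of saddle point problems,'' \emph{SIAM J. Optim.}, vol.~24, 2014.
\bibitem{DEST} D. Driggs, M.~J. Ehrhardt, C.-B. Sch\"onlieb, and J. Tang, ``Practical acceleration of the Condat--V\~u algorithm,'' \emph{SIAM J. Imaging Sci.}, vol.~17, 2024.
\bibitem{CSR} L. Condat, A. Sadiev, and P. Richt\'arik, ``A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization,'' arXiv:2604.09245, 2026.
\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol.~185, 2021.
\bibitem{QH} Y. Qu and D. Han, ``Fair primal dual splitting method for image inverse problems,'' arXiv:2412.08613, 2024.
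\bibitem{CD} A. Chambolle and J. Darbon, ``On total variation minimization and surface evolution using parametric maximum flows,'' \emph{Int. J. Comput. Vis.}, vol.~84, 2009.
\bibitem{flow} L. Chen, R. Kyng, Y.~P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, ``Maximum flow and minimum-cost flow in almost-linear time,'' in \emph{Proc. FOCS}, 2022.
\bibitem{CMMP} H.~H. Chin, A. M\k{a}dry, G.~L. Miller, and R. Peng, ``Runtime guarantees for regression problems,'' in \emph{Proc. ITCS}, 2013; arXiv:1110.1358.
\bibitem{GY} D. Goldfarb and W. Yin, ``Second-order cone programming methods for total variation-based image restoration,'' \emph{SIAM J. Sci. Comput.}, vol.~27, 2005.
\bibitem{JLLO} M. Jacobs, F. L\'eger, W. Li, and S. Osher, ``Solving large-scale optimization problems with a convergence rate independent of grid size,'' \emph{SIAM J. Numer. Anal.}, vol.~57, 2019.
\bibitem{LP} C.-O. Lee and J. Park, ``Fast nonoverlapping block Jacobi method for the dual Rudin--Osher--Fatemi model,'' arXiv:1908.01327, 2019.
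\bibitem{Park} J. Park, ``Pseudo-linear convergence of an additive Schwarz method for dual total variation minimization,'' arXiv:1911.06639, 2019.
\bibitem{ABIP} T. Lin, S. Ma, Y. Ye, and S. Zhang, ``An ADMM-based interior-point method for large-scale linear programming,'' \emph{Optim. Methods Softw.}, vol.~36, 2021.
\bibitem{XF} Z. Xiong and R.~M. Freund, ``The role of level-set geometry on the performance of PDHG for conic linear optimization,'' arXiv:2406.01942, 2024.
\bibitem{VO} C.~R. Vogel and M.~E. Oman, ``Iterative methods for total variation denoising,'' \emph{SIAM J. Sci. Comput.}, vol.~17, 1996.
\bibitem{CKMST} P. Christiano, J.~A. Kelner, A. M\k{a}dry, D.~A. Spielman, and S.-H. Teng, ``Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs,'' in \emph{Proc. STOC}, 2011.
\bibitem{KLS} T. Kathuria, Y.~P. Liu, and A. Sidford, ``Unit capacity maxflow in almost $O(m^{4/3})$ time,'' in \emph{Proc. FOCS}, 2020.
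\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. STOC}, 2017.
\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{KS} R. Kyng and S. Sachdeva, ``Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple,'' in \emph{Proc. FOCS}, 2016.
\end{thebibliography}

\end{document}
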